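# Short Proofs of Convergence to Optimality in Models of Individual and Social Learning

Claude

*Autonomous unpublished manuscript*

This note gives short, self-contained proofs of the main results of Oyarzun and Ruf (2014b), their Corollaries B.1–B.5, which appear below as Corollaries 1–5. The originals rest on Theorem 2.1, Corollary 2.1 and Theorem 2.2 of Oyarzun and Ruf (2014a). We reprove these as Theorems 1–3, although the third is no longer needed.

All five corollaries come from one observation: the squared increments of a suitable process are dominated by the terms of a telescoping sum. Its noise is therefore a martingale bounded in $L^2$, and its drift decides the limit. This replaces the specially constructed supermartingales and the stopping times of the original proofs, as well as the preliminary proof that optimal actions are reinforced without bound. In two places we make explicit a hypothesis that the original argument uses and that cannot be dropped (Remarks 1 and 2).

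## 1 General framework

**(a) Probability space.** There is a finite population $W$, with $n=|W|$, and a finite set of actions $A$. At time $t+1$, action $a$ would pay individual $i$ the amount $x^{(i)}_{t+1}(a)\in[0,1]$. The filtration $\{\mathcal F_t\}_{t\in\mathbb N_0}$ is generated by the payoffs, the samples of Section 4, and the devices that randomize choices, with $\mathcal F_0$ trivial. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$, and $\Delta X_t:=X_{t+1}-X_t$. Relations between random variables hold almost surely.

Given $\mathcal F_t$, the choices $a^{(i)}_{t+1}$ have distributions $\sigma^{(i)}_t$ and are independent of one another and of the payoffs and samples. The conditional law of $x^{(i)}_{t+1}(a)$ is the same for all $i$, so we often omit $i$. Its mean is denoted by $m_t(a)$.

**(b) Optimality.** Under the criterion $O=E$, an action is optimal if it maximizes $m_t$ at all times. Under $O=S$, it is optimal if its conditional payoff law first-order stochastically dominates all others at all times; it then also maximizes $m_t$. The set $A^*$ of optimal actions and its complement are assumed non-empty. *Convergence to optimality* is the event that
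$$P_t:=\frac1n\sum_{i\in W}\sum_{a\in A^*}\sigma_t^{(i)}(a)$$
tends to one.

**(c) Step-size and relative hazard rates.** In Sections 3 and 4, the process $P$ satisfies
$$P_{t+1}=P_t+\theta_t(Q_{t+1}-P_t),\qquad \mathbb E_t[Q_{t+1}]-P_t\ge\delta_tP_t(1-P_t),\tag{1}$$
where $P,Q,\theta$ are adapted with values in $[0,1]$, and $\delta$ is adapted and nonnegative.

We use two convergence theorems: a bounded submartingale converges almost surely, and a martingale bounded in $L^2$ converges almost surely and in $L^2$ (Williams (1991), Chapters 11 and 12). Under (1), the limit $P_\infty$ thus exists, and $\mathbb E\sum_t\theta_t\delta_tP_t(1-P_t)\le\sum_t\mathbb E[\Delta P_t]\le1$. This gives the standard fact that
$$P_\infty\in\{0,1\}\quad\text{on the event}\quad\Big\{\sum\nolimits_t\theta_t\delta_t=\infty\Big\}.\tag{2}$$

## 2 Convergence with small and shrinking step-size

In this section, $P$ is any process that satisfies (1) with $P_0>0$.

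**Theorem 1.** *Suppose that $\sum_t\delta_t^2=\infty$ and $\theta_t=c\,(1\wedge\delta_t)$ for a constant $c\in(0,1]$. Then $\mathbb P(P_\infty=1)\ge1-2c/P_0^2$.*

*Proof.* For $p,q\in[0,1]$, the inequality $q^2\le q$ gives $(q-p)^2\le p(1-p)+(1-2p)(q-p)$. Hence, by (1), whenever $\theta_t\le c\,(1\wedge\delta_t)$,
$$\mathbb E_t[(\Delta P_t)^2]\le\theta_t^2P_t(1-P_t)+\theta_t\mathbb E_t[\Delta P_t]\le2c\,\mathbb E_t[\Delta P_t].\tag{3}$$
The right-hand side telescopes in expectation. So the martingale $M_t:=\sum_{\tau<t}(\Delta P_\tau-\mathbb E_\tau[\Delta P_\tau])$ converges, with $\mathbb E[M_\infty^2]\le2c$. Since $P_t\ge P_0+M_t$, Chebyshev's inequality yields
$$\mathbb P(P_\infty=0)\le\mathbb P(M_\infty\le-P_0)\le 2c/P_0^2.$$
Finally, $\sum_t\theta_t\delta_t=c\sum_t(\delta_t\wedge\delta_t^2)=\infty$, so (2) applies. □

Oyarzun and Ruf (2014a), in the tradition of Norman (1968), prove this result with a nonlinear transformation of $P$. They mention the ratio of standard deviation to mean as an intuition, and (3) turns that intuition into a proof. For the two-armed bandit, Tarrès and Vandekerkhove (2012) also compare variance with drift.

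The almost-sure results follow from the next lemma, which requires no growth of the process.

**Lemma 1.** *Let $X$ be adapted, with $X_0>0$ and $0\le\Delta X_t\le1$ for all $t$. Then*
$$\log X_t-\sum_{\tau<t}\frac{\mathbb E_\tau[\Delta X_\tau]}{X_\tau}$$
*converges almost surely to a finite limit.*

*Proof.* Set $r_t:=\Delta X_t/X_t\in[0,1/X_0]$. Then
$$r_t^2\le\frac{\Delta X_t}{X_t^2}=(1+r_t)\Big(\frac1{X_t}-\frac1{X_{t+1}}\Big),\tag{4}$$
so $\sum_tr_t^2$ is at most the constant $(1+1/X_0)/X_0$. The expression in the statement equals
$$\log X_0+\sum_{\tau<t}\big(r_\tau-\mathbb E_\tau[r_\tau]\big)-\sum_{\tau<t}\big(r_\tau-\log(1+r_\tau)\big).$$
The first sum is a martingale bounded in $L^2$, and the second has terms in $[0,r_\tau^2]$. Both converge. □

**Theorem 2.** *If $\theta_t=1/(t+2)$, then $P_\infty=1$ almost surely on the event $\{\sum_t\delta_t/(t+1)=\infty\}$, and in particular on $\{\inf_t\delta_t>0\}$.*

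*Proof.* If $P_0=1$, the submartingale $P$ is constant. Otherwise, Lemma 1 applies to $X_t:=(t+1)P_t$ and $Y_t:=(t+1)(1-P_t)$, whose increments are $Q_{t+1}$ and $1-Q_{t+1}$. By (1),
$$\frac{\mathbb E_t[\Delta X_t]}{X_t}-\frac{\mathbb E_t[\Delta Y_t]}{Y_t}=\frac{\mathbb E_t[Q_{t+1}]-P_t}{(t+1)P_t(1-P_t)}\ge\frac{\delta_t}{t+1}.$$
Thus $\log(P_t/(1-P_t))=\log X_t-\log Y_t\to\infty$ on the stated event. □

Taking logarithms is an established device for reinforced processes. See Pemantle and Volkov (1999), and Tarrès (2004), who uses square-integrable martingales built from reciprocals of visit counts. Lamberton et al. (2004, Section 4) apply the device to a bandit whose two arms always succeed. Inequality (4) is of the classical Abel–Dini type. The simplification here comes from using it to control both error terms from time zero, however small the reinforcements are.

For completeness, we also recover Theorem 2.2 of Oyarzun and Ruf (2014a). Their $\delta_t$ is our $\theta_t\delta_t$, and their condition (2.5) says that $Q_{t+1}\in[0,1]$.

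**Theorem 3.** *Suppose that $\theta$ is positive and non-increasing, and that almost surely $\sum_t\theta_t\delta_t=\infty$, $\inf_t\delta_t>0$ and $\sup_tP_t/\theta_t=\infty$. Then $P_\infty=1$ almost surely.*

The proof is in Section 6. None of the applications uses this theorem.

## 3 Individual learning

Let $n=1$. A behavioral rule $L_t$ maps the current probability vector $\sigma$ and the new observations to a probability vector. With step-size $\theta$, the individual updates by $\sigma_{t+1}=\sigma_t+\theta_t(L_t-\sigma_t)$. This amounts to multiplying the coefficients $C$, $D$ or $g$ below by $\theta_t$.

Under *partial information*, an individual who chooses $b$ and receives $x$ uses
$$L_t(b,x,\sigma)_a=\sigma(a)+\big(\mathbf 1_{\{a=b\}}-\sigma(a)\big)(C_{t,b,a}+D_{t,b,a}x).$$
The coefficients satisfy $C\ge0$, $D>0$ and $C+D\le1$, together with $C_{t,a,a}=\sum_b\sigma(b)C_{t,b,a}$ and $D_{t,a,a}=\sum_b\sigma(b)D_{t,b,a}$.

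Under *full information*, she sees all payoffs and uses
$$L_t(x,\sigma)_a=\sigma(a)+\sigma(a)\sum_b\sigma(b)\,g_{t,b,a}(x(b),x(a)).$$
Each $g_{t,b,a}:[0,1]^2\to[-1,1]$ is *symmetric-switch*, that is, antisymmetric and non-decreasing in its second argument. Such a function is *linear in the difference* if $g(y,z)=\kappa(z-y)$ for a constant $\kappa\ge0$.

In the two cases, respectively, define
$$d_t(a,b):=D_{t,b,a}\big(m_t(a)-m_t(b)\big),\qquad d_t(a,b):=\mathbb E_t\big[g_{t,b,a}(x_{t+1}(b),x_{t+1}(a))\big],$$
and set $\delta_t:=\min_{a\in A^*,\,b\notin A^*}d_t(a,b)$.

Clearly $\delta_t\ge0$ under partial information, and under full information with functions that are linear in the difference. The same holds under full information if $O=S$ and the payoffs of any two actions are conditionally independent. This follows by applying the next lemma to the conditional laws.

**Lemma 2.** *If $g$ is symmetric-switch, $y$ and $z$ are independent, and $z$ stochastically dominates $y$, then $\mathbb E[g(y,z)]\ge0$.*

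*Proof.* For an independent copy $y'$ of $y$, monotonicity and antisymmetry give $\mathbb E[g(y,z)]\ge\mathbb E[g(y,y')]=0$. □

**Corollary 1.** *Consider any of these three cases, or any other in which $\delta_t\ge0$ for all $t$. Suppose that $\sum_t\delta_t^2=\infty$ and $P_0>0$. For $\varepsilon\in(0,1)$, the step-size $\theta_t=\frac12\varepsilon P_0^2(1\wedge\delta_t)$ yields convergence to optimality with probability at least $1-\varepsilon$.*

**Corollary 2.** *Let $P_0>0$, $c\in(0,1]$ and $\theta_t=1/(t+2)$. Under partial information, take $C\equiv1-c$, $D\equiv c$ and $p=1$. Under full information, take $g_{t,b,a}(y,z)=c(z^p-y^p)$, with $p=1$ if $O=E$ and $p>0$ if $O=S$. Convergence to optimality is almost sure if payoffs are independent and identically distributed over time or, more generally, if*
$$\inf_t\min_{a\in A^*,\,b\notin A^*}\mathbb E_t[x_{t+1}(a)^p-x_{t+1}(b)^p]>0.\tag{5}$$

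*Proof of Corollaries 1 and 2.* In both information setups,
$$\mathbb E_t[(L_t)_a]-\sigma_t(a)=\sigma_t(a)\sum_b\sigma_t(b)\,d_t(a,b).\tag{6}$$
This is immediate under full information. Under partial information, where the identity is due to Börgers et al. (2004), the left-hand side is
$$\sigma_t(a)\Big(C_{t,a,a}+D_{t,a,a}m_t(a)-\sum_b\sigma_t(b)\big(C_{t,b,a}+D_{t,b,a}m_t(b)\big)\Big),$$
and substituting for $C_{t,a,a}$ and $D_{t,a,a}$ gives (6).

Now sum (6) over $a\in A^*$. The terms with $b\in A^*$ vanish under partial information. Under full information they cancel in pairs: the components of $L_t$ sum to one when $\sigma$ is supported on $\{a,b\}$, which forces $d_t(a,b)=-d_t(b,a)$. Hence (1) holds with $Q_{t+1}=\sum_{a\in A^*}(L_t)_a$.

Theorem 1 now gives Corollary 1. Condition (5) says that $\inf_t\delta_t>0$, so Theorem 2 gives Corollary 2 under (5). For i.i.d. payoffs, the expectations in (5) are constants. They are positive by definition if $O=E$. If $O=S$, they are positive because the law of $x(a)$ dominates, and differs from, that of $x(b)$. □

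**Remark 1.** For full information and $O=S$, Oyarzun and Ruf (2014b) obtain $\delta_t\ge0$ by the argument of Lemma 2, without listing independence as a hypothesis. Some such hypothesis is necessary. Let $A=\{a,b\}$, and let $(x(b),x(a))$ be i.i.d. over time and uniform on
$$\{(0,1),\ (1/3,0),\ (2/3,1/3)\}.$$
Then $A^*=\{a\}$, but $g(y,z)=\operatorname{sign}(z-y)$ gives $\delta_t=-1/3$. Although $\sum_t\delta_t^2=\infty$, the process $P$ is a supermartingale for every step-size, so $\mathbb P(P_\infty=1)\le P_0$.

## 4 Social learning

Let $n\ge2$. At each time, individual $j$ observes the actions and payoffs of a sample $s\subseteq W$ that contains her. Given the past, this sample has distribution $\rho^{(j)}$ and is independent of the payoffs. Sampling is *symmetric*: $\rho^{(i)}(s)=\rho^{(j)}(s)$ whenever $i,j\in s$. It is also *observable*: $\sum_{s\ni i,j}\rho^{(j)}(s)\ge\xi>0$ for all $i\ne j$.

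After seeing the payoffs $x=(x^{(k)})_{k\in s}$, individual $j$ assigns weights $\widehat L^{(j)}(s,x)_i\ge0$, summing to one, to the members $i$ of $s$. For an adapted imitation rate $\lambda_t\in[0,1]$, she sets
$$\sigma^{(j)}_{t+1}(a)=(1-\lambda_t)\sigma_t^{(j)}(a)+\lambda_t\sum_{i\in s}\widehat L^{(j)}(s,x)_i\,\mathbf 1_{\{a^{(i)}_{t+1}=a\}}.$$

Write $g_{j,i,s}(x):=\widehat L^{(j)}(s,x)_i-\widehat L^{(i)}(s,x)_j$ and
$$\gamma_t:=\min\ \mathbb E_t\Big[g_{j,i,s}\Big(\big(x^{(k)}_{t+1}(a^{(k)})\big)_{k\in s}\Big)\Big].$$
The minimum is over $i\ne j$, samples $s\ni i,j$, and action profiles with $a^{(i)}\in A^*$ and $a^{(j)}\notin A^*$. Consider two conditions.

**(E)** $O=E$, and each $g_{j,i,s}(x)$ is a nonnegative constant times $x^{(i)}-x^{(j)}$.

**(S)** $O=S$, each $g_{j,i,s}$ is symmetric-switch in $(x^{(j)},x^{(i)})$ when the other payoffs are fixed, and the payoffs of different individuals are conditionally independent. Pairwise independence suffices if each $g_{j,i,s}$ is a sum of bounded functions of two payoffs.

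Either condition implies $\gamma_t\ge0$. For (E) this is clear. For (S), condition on the other payoffs and apply Lemma 2. The pairwise case reduces to the independent one, because replacing the joint law by the product of its marginals leaves the expectation of $g_{j,i,s}$ unchanged.

**Corollary 3.** *Assume (E), (S), or merely that $\gamma_t\ge0$ for all $t$. Set $\delta_t:=\lambda_t(n-1)\xi\gamma_t$, and suppose that $\sum_t\delta_t^2=\infty$ and $P_0>0$. For $\varepsilon\in(0,1)$, let $\theta_t=\frac12\varepsilon P_0^2(1\wedge\delta_t)$. Then the imitation rate $\theta_t\lambda_t$ yields convergence to optimality with probability at least $1-\varepsilon$.*

**Corollary 4.** *Let $P_0>0$ and $\lambda_t=1/(t+2)$. Consider either of the following cases.*

1. *$O=E$, $f(x)=x$, and $\widehat L^{(j)}(s,x)_i=x^{(i)}/|s|$ for $i\in s\setminus\{j\}$.*
2. *Condition (S) holds, $f:[0,1]\to[0,\infty)$ is non-decreasing, and $\widehat L^{(j)}(s,x)_i=f(x^{(i)})/\sum_{k\in s}f(x^{(k)})$, with equal weights if the denominator vanishes.*

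*Set $\eta_t:=\min_{a\in A^*,\,b\notin A^*}\mathbb E_t[f(x_{t+1}(a))-f(x_{t+1}(b))]$. If $\inf_t\eta_t>0$, then convergence to optimality is almost sure.*

Both corollaries follow from Section 2 and two one-period computations, which are proved in Section 6. The first is that of Lemma B.3 in Oyarzun and Ruf (2014b). The second supplies a uniform bound that is left implicit there.

**Lemma 3.** *Let $R_{t+1}\in[0,1]$ be the population average of the weight assigned at time $t+1$ to individuals who chose optimal actions, so that $P_{t+1}=P_t+\lambda_t(R_{t+1}-P_t)$. If $\gamma_t\ge0$, then*
$$\mathbb E_t[R_{t+1}]-P_t\ge(n-1)\xi\gamma_tP_t(1-P_t).$$

**Lemma 4.** *Let $r\ge0$ and $h(y,z):=(z-y)/(z+y+r)$, with $0/0:=0$. If $y,z$ are independent $[0,1]$-valued random variables and $z$ stochastically dominates $y$, then*
$$\mathbb E[h(y,z)]\ge\frac{(\mathbb E[z-y])^2}{4(r+2)}.$$

*Proof of Corollaries 3 and 4.* By Lemma 3, Corollary 3 is Theorem 1 with $Q_{t+1}=P_t+\lambda_t(R_{t+1}-P_t)$.

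For Corollary 4, apply Theorem 2 with $Q=R$ and $\delta_t=(n-1)\xi\gamma_t$. It remains to check that $\inf_t\gamma_t>0$. In the first case, $\gamma_t\ge\eta_t/n$. In the second, rescale $f$ so that $f\le1$ and reduce to independent payoffs as above. Conditioning on $r=\sum_{k\in s\setminus\{i,j\}}f(x^{(k)})\le n-2$ and applying Lemma 4 gives $\gamma_t\ge\eta_t^2/(4n)$. □

**Remark 2.** In (E), we read "linear in the difference" as requiring a constant slope. Corollary 3 also covers slopes that depend on other payoffs, provided that $\gamma_t\ge0$, and this proviso is needed. Let three individuals observe one another and share the payoffs of Remark 1. Let $j$ give $i\neq j$ the weight $x^{(i)}x^{(k)}(1-x^{(k)})$, where $k$ is the third individual. Every expectation in the definition of $\gamma_t$ is then a negative constant. By (8) below, $P$ is a supermartingale for every imitation rate.

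## 5 Roth-Erev learning model

Let $n=1$ and $O=E$. In the model of Erev and Roth (1998), each action $a$ carries an attraction with $V_0(a)>0$ and
$$\Delta V_t(a)=\mathbf 1_{\{a_{t+1}=a\}}x_{t+1}(a).$$
The choice probabilities are $\sigma_t(a)=V_t(a)/V_t$, where $V_t:=\sum_aV_t(a)$.

**Corollary 5.** *Suppose that, for some random variable $\varepsilon>0$, we have $m_t(a)-m_t(b)\ge\varepsilon$ for all $t$, $a\in A^*$ and $b\notin A^*$. Then convergence to optimality is almost sure.*

*Proof.* Every action satisfies $\mathbb E_t[\Delta V_t(a)]/V_t(a)=m_t(a)/V_t$. By Lemma 1,
$$\log\frac{V_t(a)}{V_t(b)}-\sum_{\tau<t}\frac{m_\tau(a)-m_\tau(b)}{V_\tau}\quad\text{converges to a finite limit.}\tag{7}$$
For $a\in A^*$ and $b\notin A^*$, the sum is at least $\sum_{\tau<t}\varepsilon/(V_0+\tau)$, which diverges. Hence $\sigma_t(b)\le V_t(b)/V_t(a)\to0$. □

Statement (7) uses no assumption on the gaps between means, so it also gives an exact criterion. Up to a null set, convergence to optimality occurs if and only if $\sum_t(m_t(a)-m_t(b))/V_t=\infty$ for all $a\in A^*$ and $b\notin A^*$.

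The earlier proofs proceed in two stages. Beggs (2005), Oyarzun and Ruf (2014b) and, for a related urn, Yang et al. (2024) first show that attractions diverge. They then use a supermartingale argument that applies once attractions are large. The result closest to (7) is equation (4.12) of Zhang et al. (2008). They allow unbounded reinforcements but impose convergence conditions on the means, and they reach that equation through two supermartingales, a law of large numbers and a polynomial growth estimate. For payoffs in $[0,1]$, inequality (4) makes these steps unnecessary.

## 6 Remaining proofs

*Proof of Lemma 3.* Let $I_i$ be the indicator that $a^{(i)}_{t+1}\in A^*$, let $p_i:=\mathbb E_t[I_i]$, and let $x$ denote the realized payoffs in the sample. Since each individual's weights sum to one,
$$\begin{aligned}
\mathbb E_t[R_{t+1}]-P_t&=\frac1n\sum_{i\ne j}\sum_{s\ni i,j}\rho^{(j)}(s)\,\mathbb E_t\big[\widehat L^{(j)}(s,x)_i(I_i-I_j)\big]\\
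&=\frac1n\sum_{i\ne j}\sum_{s\ni i,j}\rho^{(j)}(s)\,\mathbb E_t\big[g_{j,i,s}(x)\,I_i(1-I_j)\big].
\end{aligned}\tag{8}$$
For the second equality, write $I_i-I_j=I_i(1-I_j)-I_j(1-I_i)$, exchange $i$ and $j$ in the second term, and use symmetry of sampling. Conditioning on the choices shows that the last expectation is at least $\gamma_tp_i(1-p_j)$. The claim follows from observability and
$$\sum_{i\ne j}p_i(1-p_j)=n^2P_t(1-P_t)-\sum_ip_i(1-p_i)\ge n(n-1)P_t(1-P_t),$$
where we used the concavity of $p\mapsto p(1-p)$. □

*Proof of Lemma 4.* We have $h(y,z)=1-(2y+r)/(z+y+r)$ if $y+r>0$, and $h(y,z)=\mathbf 1_{\{z>0\}}$ otherwise. So the antisymmetric function $h$ is non-decreasing in $z$.

Let $\zeta,\zeta'$ be independent and uniform on $(0,1)$. Let $Y\le Z$ be the $\zeta$-quantiles of $y$ and $z$, and let $Y'$ be the $\zeta'$-quantile of $y$. By antisymmetry,
$$\mathbb E[h(y,z)]=\mathbb E[h(Y',Z)-h(Y',Y)],$$
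and the integrand is nonnegative. On $\{\zeta'\ge\zeta\}$ we have $Y'\ge Y$, and the integrand equals
$$\frac{Z-Y}{Z+Y'+r}\cdot\frac{2Y'+r}{Y+Y'+r}\ge\frac{Z-Y}{r+2}.$$
If $Y'+r=0$, it equals $\mathbf 1_{\{Z>0\}}$ instead, and the same lower bound holds. With $\eta:=\mathbb E[Z-Y]$ and $0\le Z-Y\le1$, we conclude that
$$(r+2)\,\mathbb E[h(y,z)]\ge\mathbb E[(Z-Y)(1-\zeta)]\ge\frac\eta2\,\mathbb E\big[(Z-Y)\mathbf 1_{\{\zeta\le1-\eta/2\}}\big]\ge\frac{\eta^2}4.\qquad\square$$

*Proof of Theorem 3.* We keep the supermartingale strategy of the original proof, with a function for which (3) is exactly the inequality required. By (2), it suffices to show that $B_k:=\{P_\infty=0,\ \inf_t\delta_t\ge1/k\}$ is null for each $k\in\mathbb N$.

Fix a time $\tau$, and set $c:=k\theta_\tau$ and $Z_t:=2c/(2c+P_t)$ for $t\ge\tau$. Then
$$\Delta Z_t=\frac{Z_{t+1}(\Delta P_t)^2-2c\,\Delta P_t}{(2c+P_t)^2}\le\frac{(\Delta P_t)^2-2c\,\Delta P_t}{(2c+P_t)^2}.$$
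On $\{\delta_t\ge1/k\}$ we have $\theta_t\le\theta_\tau\le c\,(1\wedge\delta_t)$. The derivation of (3) is valid for any positive $\mathcal F_t$-measurable $c$, so $\mathbb E_t[\Delta Z_t]\le0$ on this event.

Thus $Z$, stopped at the first $t\ge\tau$ with $\delta_t<1/k$, is a $[0,1]$-valued supermartingale. It tends to one on $B_k$, and therefore
$$\mathbb P_\tau(B_k)\le Z_\tau=\frac{2k}{2k+P_\tau/\theta_\tau}.$$
For $y>0$, partition the probability space according to the first time $\tau$ at which $P_\tau/\theta_\tau\ge y$, which is finite by assumption. This gives $\mathbb P(B_k)\le2k/(2k+y)$. Letting $y\to\infty$ completes the proof. □
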